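# Precision Matrices under an Arbitrary Hard Constraint: Estimation and Exact Clustering beyond the Quadratic Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian maximum likelihood estimator (MLE) of a precision matrix over an arbitrary set that contains the truth. The set may be nonconvex and unbounded. Let $\kappa$ bound, for all sample sizes, the expected supremum of the standardized score along the chords of the set's star hull. The usual quadratic expansion gives Stein loss $O(\kappa^2/n)$ when $n\gtrsim\kappa^2$. We prove the same bound, with high probability, as soon as $n\gtrsim\kappa$. This order cannot be lowered in general.

For a well-conditioned $p\times p$ precision matrix with $s$ edges in unknown positions, the sparsity-constrained MLE is therefore minimax rate optimal in Stein loss once $n\gtrsim\sqrt p+\sqrt s\log(ep^2/s)$, whatever the degrees of the graph. It does not exist when $n\le\sqrt{2s}-1$. The same sufficient sample size gives exact clustering by the MLE in the sparse version of the model of Hu (2021), when the number of categories and the conditioning and separation parameters are fixed.

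## 1 Hard constraint

### Model

Let $y_1,\dots,y_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$. Put $\Omega^*=\Sigma^{-1}$ and $S=n^{-1}\sum_i y_iy_i^T$. Several independent categories with $n$ observations each fit this model by stacking, which makes $\Omega^*$ block diagonal. Section 3 treats clustering in this way.

### Notations

1. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Nets and diameters refer to $\|\cdot\|_F$. The letters $C,c$ denote positive absolute constants that may change from line to line.

2. For $\Omega\succ0$, put $\Delta(\Omega)=\Sigma^{1/2}\Omega\Sigma^{1/2}-I$. The Stein loss is $\mathrm{Loss}(\Omega)=D(\Delta(\Omega))$, where
$$D(\Delta)=\operatorname{tr}\Delta-\log\det(I+\Delta).$$
It equals $2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Omega^{-1})\big)$.

3. Put $x_i=\Sigma^{-1/2}y_i$, and extend these to an infinite i.i.d. sequence. Let $W_j=\sum_{i\le j}(x_ix_i^T-I)$, and let $X$ have rows $x_1^T,\dots,x_n^T$.

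4. The Gaussian width of a set $V$ of matrices is $w(V)=\mathbb E\sup_{H\in V}\langle G,H\rangle$, where $G$ has i.i.d. $N(0,1)$ entries.

### Parameter Space

Let $\mathcal M$ be any set of positive definite matrices with $\Omega^*\in\mathcal M$. Its standardized star hull is
$$T=\{a\,\Delta(\Omega):\ \Omega\in\mathcal M,\ 0\le a\le1\}.$$
For $r>0$, define a seminorm and a complexity by
$$\|Y\|_{(r)}=\frac1r\sup\{\langle Y,H\rangle:\ H\in T-T,\ \|H\|_F\le r\},\qquad \kappa_n(r)=\sup_{j\ge n}\frac{\mathbb E\|W_j\|_{(r)}}{\sqrt j}.$$
Note that $\kappa_n(r)\le\kappa_1(r)$.

For example, suppose $\mathcal M$ lies in a linear space of dimension $d$. The projection of $W_j$ onto any $d$-dimensional space of symmetric matrices has expected squared norm $2dj$. Hence $\kappa_1(r)\le\sqrt{2d}$ for every $r$ and $\Sigma$.

### Estimator

The constrained MLE is
$$\hat\Omega\in\operatorname*{arg\,min}_{\Omega\in\mathcal M}\mathcal Q(\Omega),\qquad \mathcal Q(\Omega)=\langle S,\Omega\rangle-\log\det\Omega .$$
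No eigenvalue bound is imposed on $\hat\Omega$. In the notation above,
$$\mathcal Q(\Omega)-\mathcal Q(\Omega^*)=D(\Delta)+\frac1n\langle W_n,\Delta\rangle,\qquad \Delta=\Delta(\Omega).\tag{1}$$

### Estimation rate

**Theorem 1** (Rate under an arbitrary constraint). *There is an absolute constant $C_0$ with the following property. Suppose that $r>0$ satisfies*
$$\text{(i)}\quad r\sqrt n\ge C_0\,\kappa_n(r),\qquad\qquad\text{(ii)}\quad n\ge C_0\,\kappa_1(r).$$
*Then, with probability at least $1-C\exp(-cn\min\{1,r^2\})$,*
$$\mathcal Q(\Omega)-\mathcal Q(\Omega^*)\ \ge\ \tfrac12\big(\mathrm{Loss}(\Omega)-r^2\big)\qquad\text{for all }\Omega\in\mathcal M.\tag{2}$$
*On this event, every $\Omega\in\mathcal M$ with $\mathcal Q(\Omega)\le\mathcal Q(\Omega^*)$ has $\mathrm{Loss}(\Omega)\le r^2$, and the MLE exists if $\mathcal M$ is closed in the positive definite cone.*

**Remark 1** (A square-root law). Suppose $\kappa_1(r)\le\kappa$ for all $r$. Then the loss is at most $C\kappa^2/n$ as soon as $n\ge C_0\kappa$. The classical proof of this rate needs $r\lesssim1$, that is, $n\gtrsim\kappa^2$, because $D$ is quadratic only near zero. For any subset of a $d$-dimensional linear space, Theorem 1 gives loss $Cd/n$ from $n\ge C\sqrt d$ observations, with no condition on $\Sigma$.

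**Remark 2** (Sharpness). Let $\mathcal M$ be the whole positive definite cone, with $p\ge3$ and $n=p-1$. Then $\kappa_1\le\sqrt{p(p+1)}\le2n$, and (i) holds for large $r$, but $\mathcal Q$ is unbounded below. So (ii) cannot be replaced by $n\ge\kappa_1/2$.

Next let $\mathcal M=\{I+vv^T:v\in\mathbb R^p\}$ and $\Omega^*=I$. Again $\mathcal Q$ is unbounded below for $n<p$. Here $\|W_j\|_{(r)}\le\sqrt2\|W_j\|$, so $\kappa_n\le C(\sqrt p+p/\sqrt n)$. Thus $\kappa_1$ in (ii) can be replaced neither by $\kappa_n$ nor by the square root of the number of parameters. We do not claim that (ii) is necessary for each individual $\mathcal M$.

**Remark 3** (Earlier work). Hu (2021) assumes eigenvalue bounds for the truth but maximizes the likelihood over a nonconvex set without them. The argument there uses a quadratic lower bound on the population objective, in the style of Rothman et al. (2008). Such a bound is only local, since $\mathcal Q$ grows linearly along rays. Inequality (2) is a global replacement.

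The general finite-sample theories of Spokoiny (2012) and Ostrovskii and Bach (2021) require $n$ to be at least of the order of the effective dimension. Work on maximum likelihood thresholds treats much smaller $n$ but concerns existence (Buhl, 1993; Bernstein et al., 2023). Soloff et al. (2020) obtain high-dimensional bounds in symmetrized Stein loss for one particular convex constraint, the M-matrices.

As in Mendelson (2015), our proof controls only the lower tail of a quadratic process. Lemma 2 below is a nuclear norm analogue of the increment inequalities of Schechtman (2006) and Liaw et al. (2017).

*Proof of Theorem 1.* We use the following standard facts (see Vershynin, 2018).

- A finite set $V$ has $w(V)\le\max_V\|H\|_F\sqrt{2\log|V|}$. If $V$ is $\epsilon$-separated, then $w(V)\ge c\epsilon\sqrt{\log|V|}$ (Sudakov). Contractions do not increase width (Sudakov–Fernique).
- For i.i.d. standard normal $g_i$, with probability at least $1-2e^{-t}$, we have $|\sum_i\alpha_i(g_i^2-1)|\le C(\|\alpha\|_2\sqrt t+\|\alpha\|_\infty t)$ (Bernstein). The expected maximum of $e^t$ such centered sums obeys the same bound, with the largest norms.

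We also use that a 1-Lipschitz real function acts on symmetric matrices as a contraction for $\|\cdot\|_F$.

Fix $r$ and drop it from $\kappa_n(r)$. Put $\mathcal U=\{\Delta\in T:D(\Delta)\le r^2\}$. It suffices to prove that, with the stated probability,
$$-\langle W_n,\Delta\rangle\le nr^2/2\qquad\text{for all }\Delta\in\mathcal U.\tag{3}$$
Indeed, (1) and (3) give (2) when $D(\Delta)\le r^2$. When $D(\Delta)>r^2$, convexity gives $r^2\Delta/D(\Delta)\in\mathcal U$. Then $-\langle W_n,\Delta\rangle\le nD(\Delta)/2$, and (2) follows again. Existence follows because the sublevel sets of $D$ are compact.

We record three elementary relations. Since $T-T$ is symmetric and star-shaped,
$$|\langle Y,H\rangle|\le\|Y\|_{(r)}\max\{r,\|H\|_F\}\qquad(H\in T-T).\tag{4}$$
Since $x-\log(1+x)\ge\frac14\min\{x^2,|x|\}$ for $x>-1$, the eigenvalues $\lambda_i$ of $\Delta$ satisfy
$$\sum_i\min\{\lambda_i^2,|\lambda_i|\}\le4D(\Delta).\tag{5}$$
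Finally, partition $\Delta$ into four blocks and put $Y=(I+\Delta_{22})^{-1/2}\Delta_{21}$. The Schur complement formula gives
$$Y^TY\prec I+\Delta_{11},\qquad D(\Delta)=D(\Delta_{22})+D(\Delta_{11}-Y^TY)+\|Y\|_F^2.\tag{6}$$

**Step I: Noise level**

Let $\mathcal A$ be a bounded set of symmetric matrices, $g$ a standard Gaussian vector, and $Z=\sup_{\mathcal A}|g^TAg-\operatorname{tr}A|$. The uniform Hanson–Wright inequality (Adamczak, 2015) says that, with probability at least $1-2e^{-t}$,
$$Z\le\mathbb EZ+C\sqrt t\ \mathbb E\sup_{\mathcal A}|Ag|+Ct\sup_{\mathcal A}\|A\|.$$
Krahmer et al. (2014) show that
$$\mathbb E\sup_{\mathcal A}|Ag|\le C\sup_{\mathcal A}\|A\|_F+C\gamma_2(\mathcal A,\|\cdot\|),$$
where $\gamma_2$ is Talagrand's functional.

Apply these to $\mathcal A=\{I_n\otimes H:H\in\mathcal H\}$, where $\mathcal H=\{H/r:H\in T-T,\ \|H\|_F\le r\}$. The majorizing measure theorem (Talagrand, 2014) gives
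$$\gamma_2(\mathcal A,\|\cdot\|)\le\gamma_2(\mathcal H,\|\cdot\|_F)\le Cw(\mathcal H).$$
The central limit theorem for $W_j/\sqrt j$ and Fatou's lemma give $w(\mathcal H)\le\kappa_n$. So for $t\le n$, with probability at least $1-2e^{-t}$,
$$\xi:=\|W_n\|_{(r)}/n\le C(\kappa_n+\sqrt t)/\sqrt n .$$

Let $c_1\le1/12$ be an absolute constant, to be fixed in Step IV. Take $C_0$ large, and take $t$ to be a small constant times $n\min\{1,r^2\}$. By (i) and (ii), with the required probability,
$$\xi\le c_1\min\{r,\sqrt n\}.\tag{7}$$
If $r<1$, then (5) gives $\|\Delta\|_F\le6r$ on $\mathcal U$, and (3) follows from (4) and (7). This is the classical regime.

From now on $r\ge1$. Put $b=\eta n$, where the absolute constant $\eta\le1/2$ is also fixed in Step IV. We may assume
$$b\ge\max\{1,\kappa_1\},$$
by (ii) and because the probability bound is vacuous for bounded $n$. Let $q$ be the largest power of two with $q\le\min\{r^2,b\}$. The index $\ell$ runs over $1,2,4,\dots,q$. The constants $C$ below do not depend on $\eta$ or $c_1$.

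**Step II: Covering**

**Lemma 1** (Nets for the loss ball). *The set $\mathcal U$ splits into at most $4q^2$ classes. Each class has positive numbers $\varepsilon_\ell$ and subsets $N_\ell$ such that $N_\ell$ is a $C\varepsilon_\ell$-net of the class, and*
$$\log|N_\ell|\le C\ell b,\qquad\sum_\ell\sqrt\ell\,\varepsilon_\ell\le Cr^2,\qquad\varepsilon_{\ell/2}\le3\varepsilon_\ell\quad(\ell\ge2).$$
*Every member of the class satisfies $\|\Delta\|_F\le C\varepsilon_1$.*

The idea is that a large family of spiked matrices would contain one that correlates strongly with $\ell$ fresh observations. The bound on $\kappa_1$ forbids this.

*Proof.* For $\Delta\in\mathcal U$, let $a_1\ge a_2\ge\cdots$ list its eigenvalues above $1$, followed by zeros. By (5), $\sum_ia_i\le4r^2$, and the remaining eigenvalues have Euclidean norm at most $2r$. Let $\mu_\ell$ be the number
$$r^2(\ell/q)^{1/4}+\sum_ia_i\min\{i/\ell,\ \ell/i\}^{1/4},$$
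rounded up to a power of two, and put $\varepsilon_\ell=\mu_\ell/\sqrt\ell$. A class consists of all matrices with the same sequence $(\mu_\ell)$.

There are at most four possible values of $\mu_q$, and $\mu_{\ell/2}/\mu_\ell\in\{1/2,1,2\}$. Hence there are at most $4q^2$ classes, and $\varepsilon_{\ell/2}\le3\varepsilon_\ell$. Summing geometric series gives $\sum_\ell\mu_\ell\le Cr^2$. Since $\ell\le q\le\min\{r^2,b\}$,
$$\ell\le\mu_\ell\le10r^2,\qquad\ell r^2\le b\mu_\ell,\qquad r\le\varepsilon_\ell.\tag{8}$$
For $i\ge\ell$, the terms with index in $[i/2,i]$ show that $a_i\le C\mu_\ell\,\ell^{-1/4}i^{-3/4}$. Therefore
$$\sum_{i\le\ell}a_i(i/\ell)^{1/4}\le\mu_\ell,\qquad\Big(\sum_{i>\ell}a_i^2\Big)^{1/2}\le C\varepsilon_\ell.\tag{9}$$
In particular $\|\Delta\|_F\le C\varepsilon_1$.

*Claim.* For a sufficiently large absolute constant $\Gamma$, every $\Gamma\varepsilon_\ell$-separated subset $V$ of a class with diameter at most $6\Gamma\varepsilon_\ell$ satisfies $\log|V|\le C\ell b$.

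The claim gives the nets by induction. For $\ell=1$, the whole class has diameter at most $6\Gamma\varepsilon_1$. For $\ell\ge2$, each ball of radius $\Gamma\varepsilon_{\ell/2}$ from the previous level has diameter at most $6\Gamma\varepsilon_\ell$. Taking maximal separated subsets of the class inside these balls gives $\log|N_\ell|\le\log|N_{\ell/2}|+C\ell b$.

To prove the claim, write $\varepsilon=\varepsilon_\ell$, $\mu=\mu_\ell$ and $h=\log|V|$. We show that, with $C$ independent of $\Gamma\ge1$,
$$w(V)\le C\big(\Gamma\varepsilon\sqrt{\ell b}+\sqrt\Gamma\,\varepsilon\sqrt h\big).\tag{10}$$
Sudakov's inequality gives $w(V)\ge c\Gamma\varepsilon\sqrt h$, so (10) implies the claim for large $\Gamma$.

Fix $\Delta^0\in V$ and work in its eigenbasis, with eigenvalues in decreasing order. Partition each $\Delta\in V$ after the first $\ell$ coordinates. We bound the widths of the three blocks separately.

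*The upper left block.* These blocks lie in a ball of radius $6\Gamma\varepsilon$ in dimension at most $\ell^2$. Their width is at most $6\Gamma\varepsilon\ell\le6\Gamma\varepsilon\sqrt{\ell b}$. If $p\le\ell$, this already proves (10), so assume $p>\ell$.

*An auxiliary bound.* Write $\Delta_{22}=A+B$, where $A$ is the spectral part with eigenvalues above $1$. Both parts depend on $\Delta$. By (5) and (6),
$$A\succeq0,\qquad\operatorname{tr}A\le4r^2,\qquad\|B\|\le1,\qquad\|B\|_F\le2r.$$
Let $z_1,\dots,z_\ell$ be independent standard Gaussian vectors in $\mathbb R^{p-\ell}$. Define
$$\beta_i=\min\{(\ell/i)^{1/4},\ 10r^2/\mu\}\ge1,\qquad\Xi=\sum_{i\le\ell}\beta_i(z_iz_i^T-I).$$
Then
$$\sum_i\beta_iz_i^TAz_i=\operatorname{tr}A\sum_i\beta_i+\langle\Xi,\Delta_{22}-\Delta^0_{22}\rangle+\langle\Xi,\Delta^0_{22}\rangle-\langle\Xi,B\rangle .$$
We bound the expected maximum over $V$ of each term.

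- The first term is at most $C\ell r^2\le Cb\mu$, by (8).

- For the second, extend each $z_i$ by $\ell$ independent Gaussian coordinates. The new blocks of the centered outer product have conditional mean zero. By Jensen's inequality, we may therefore replace the term by $\langle\sum_i\beta_i(x_ix_i^T-I),\Delta-\Delta^0\rangle$. The weights are nonincreasing; put $\beta_{\ell+1}=0$. Summation by parts and (4) give the bound
$$6\Gamma\varepsilon\sum_{j\le\ell}(\beta_j-\beta_{j+1})\,\mathbb E\|W_j\|_{(r)}\le6\Gamma\varepsilon b\sum_{j\le\ell}\frac{\beta_j}{\sqrt j}\le C\Gamma b\mu .$$

- The third term does not depend on $\Delta$ and has mean zero.

- For the fourth, $\sum_i\beta_i^2\le2\ell$, so Bernstein's inequality gives $C(r\sqrt{\ell h}+hr^2/\mu)$. By (8), $r\sqrt{\ell h}\le\ell r^2+h\le b\mu+10hr^2/\mu$.

Together,
$$\mathbb E\max_V\sum_i\beta_iz_i^TAz_i\le C\big(\Gamma b\mu+hr^2/\mu\big).$$
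Now suppose each $\Delta\in V$ is assigned a matrix $J\in\mathbb R^{(p-\ell)\times\ell}$ whose columns satisfy
$$\sum_i|J_i|^2/\beta_i\le C\Gamma\mu.\tag{11}$$
Apply Cauchy–Schwarz to $\sum_i\langle A^{1/2}z_i,J_i\rangle$, and use $r\le\varepsilon$. This gives
$$w(\{A^{1/2}J:\Delta\in V\})\le C\sqrt{\Gamma^2b\mu^2+\Gamma hr^2}\le C\big(\Gamma\varepsilon\sqrt{\ell b}+\sqrt\Gamma\,\varepsilon\sqrt h\big).\tag{12}$$

*The off-diagonal block.* Splitting the spectrum at $1$ gives $(I+\Delta_{22})^{1/2}=A^{1/2}H_1+H_2$ with $\|H_1\|,\|H_2\|\le\sqrt2$. With $Y$ as in (6),
$$\Delta_{21}=A^{1/2}H_1Y+H_2Y,\qquad\|Y\|_F\le r.$$
The matrices $H_2Y$ have width at most $2r\sqrt h\le2\varepsilon\sqrt h$. By (6), the columns of $Y$ satisfy
$$|Y_i|^2\le1+\Delta(i,i)\le2+a_i(\Delta^0)+|(\Delta-\Delta^0)(i,i)|.$$
Hence (8) and (9) give
$$\sum_i\frac{|Y_i|^2}{\beta_i}\le\frac{\mu\|Y\|_F^2}{10r^2}+\sum_i(i/\ell)^{1/4}|Y_i|^2\le\frac\mu{10}+2\ell+\mu+6\Gamma\varepsilon\sqrt\ell\le C\Gamma\mu .$$
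So $J=H_1Y$ satisfies (11), and (12) applies.

*The lower right block.* Let $A'=\sum_{i\le\ell}\alpha_iv_iv_i^T$ be the spectral part of $A$ for its $\ell$ largest eigenvalues, padded with zero terms if necessary. Cauchy interlacing and (9) give $\|\Delta_{22}-A'\|_F\le C\varepsilon$. These remainders have width at most $C\varepsilon\sqrt h$.

Also $\|A'\|_F\le\|\Delta^0_{22}\|_F+6\Gamma\varepsilon\le C\Gamma\varepsilon$, so $\operatorname{tr}A'\le C\Gamma\mu$. Since $\beta_i\ge1$, the matrix $J$ with columns $\sqrt{\alpha_i}\,v_i$ satisfies (11).

For $F=A^{1/2}J$ we have $A'=(FF^T)^{1/2}$. The map $F\mapsto(FF^T)^{1/2}$ is $\sqrt2$-Lipschitz, as one sees by applying the absolute value to the symmetric dilation of $F$. By Sudakov–Fernique, the width of the matrices $A'$ is at most $\sqrt2$ times the bound in (12).

Adding the three blocks proves (10), and hence the lemma. □

**Step III: Nuclear norm increments**

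The quadratic process $\langle W_n,A\rangle$ has exponential tails, which are too heavy for the nets of Lemma 1. We bound it from below by a process with Gaussian tails. Put
$$\Psi(A)=\|XA\|_*-\mathbb E\|XA\|_* .$$

**Lemma 2** (Sub-Gaussian increments). *If $A_0,A_1\succeq0$ and $\operatorname{rank}(A_0+A_1)\le n$, then for all real $\lambda$,*
$$\mathbb E\exp\{\lambda(\Psi(A_1)-\Psi(A_0))\}\le\exp\{\lambda^2\|A_1-A_0\|_F^2/2\}.$$

*Proof.* Restrict to the range of $A_0+A_1$, of dimension $k\le n$. Then $X$ is an $n\times k$ standard Gaussian matrix, and $A_t=(1-t)A_0+tA_1$ is positive definite for $0<t<1$. Put $Z_t=(A_tX^TXA_t)^{1/2}$. Differentiating $\|XA_t\|_*=\operatorname{tr}Z_t$ gives
$$\frac{d}{dt}\|XA_t\|_*=\langle A_1-A_0,\ R_t\rangle,\qquad R_t=A_t^{-1}Z_t.$$

The matrix $Z_t^2$ is Wishart with $n$ degrees of freedom and scale $A_t^2$. The map $Z\mapsto Z^2$ has Jacobian $\prod_{i\le j}(\sigma_i+\sigma_j)$, where the $\sigma_i$ are the eigenvalues of $Z$. So the density of $Z_t$ on the positive definite cone is proportional to
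$$\Big[\prod_i\sigma_i^{\,n-k}\prod_{i<j}(\sigma_i+\sigma_j)\Big]\exp\big(-\tfrac12\|A_t^{-1}Z\|_F^2\big).$$
The logarithm of the bracket is a symmetric concave function of the eigenvalues, and is therefore concave in $Z$ (Davis, 1957).

Thus $R_t$ has a log-concave density with respect to the standard Gaussian measure on the linear space $\{A_t^{-1}Z:Z=Z^T\}$. Every exponential tilt of such a law has covariance at most the identity (Brascamp and Lieb, 1976). Consequently, for every matrix $H$,
$$\mathbb E\exp\langle H,R_t-\mathbb ER_t\rangle\le\exp(\|H\|_F^2/2).$$
Finally,
$$\Psi(A_1)-\Psi(A_0)=\int_0^1\langle A_1-A_0,\ R_t-\mathbb ER_t\rangle\,dt,$$
and Jensen's inequality in $t$ completes the proof. □

**Step IV: Combine**

Put $\theta=4r^2/q\ge4$. For $\Delta\in\mathcal U$, define
$$\Delta^{\sharp}=(\Delta-\theta I)_+,\qquad\Delta^{\flat}=\Delta-\Delta^{\sharp}.$$
The map $\Delta\mapsto\Delta^\sharp$ is a contraction. By (5),
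$$\operatorname{rank}\Delta^\sharp\le q\le n/2,\qquad\operatorname{tr}\Delta^\sharp\le4r^2,\qquad\|\Delta^\flat\|\le\frac{4r^2}q,\qquad\|\Delta^\flat\|_F\le\frac{4r^2}{\sqrt q}.$$
Let $\Delta_\ell$ be a point nearest to $\Delta$ in the net $N_\ell$ of its class. We treat the three parts of
$$\Delta=(\Delta-\Delta_q)+\Delta_q^\flat+\Delta_q^\sharp .$$

First, $\|\Delta-\Delta_q\|_F\le Cr^2/\sqrt q$ and $r\le r^2/\sqrt q$. Also $\sqrt q\ge\sqrt{\eta/2}\,\min\{r,\sqrt n\}$. So (4) and (7) give
$$|\langle W_n,\Delta-\Delta_q\rangle|\le Cn\xi r^2/\sqrt q\le Cc_1\eta^{-1/2}\,nr^2.\tag{13}$$

Second, $\Delta_q$ takes at most $e^{Cqb}$ values over all classes. By Bernstein's inequality and a union bound, with probability at least $1-e^{-b}$, all of them satisfy
$$|\langle W_n,\Delta_q^\flat\rangle|\le C\Big(\frac{r^2}{\sqrt q}\sqrt{nqb}+\frac{r^2}q\,qb\Big)\le C\sqrt\eta\,nr^2.\tag{14}$$

Third, set $\Delta_{1/2}=0$. By Lemma 1, $\|\Delta_\ell^\sharp-\Delta_{\ell/2}^\sharp\|_F\le C\varepsilon_\ell$. Since $q\le b$, the number of such pairs at level $\ell$, over all classes, is at most $e^{C\ell b}$. Apply Lemma 2 and a union bound, allowing failure probability $e^{-\ell b}$ at level $\ell$. With probability at least $1-2e^{-b}$, for all $\Delta\in\mathcal U$,
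$$|\Psi(\Delta_q^\sharp)|\le C\sum_\ell\varepsilon_\ell\sqrt{\ell b}\le C\sqrt b\,r^2.$$

Write $A=\Delta_q^\sharp$. The inequality $\|XA\|_*\le\|XA^{1/2}\|_F\|A^{1/2}\|_F$ implies
$$2\sqrt n\,\|XA\|_*\le\langle X^TX,A\rangle+n\operatorname{tr}A.$$
The smallest singular value of an $n\times q$ standard Gaussian matrix has mean at least $\sqrt n-\sqrt q$ (Gordon's inequality; see Vershynin, 2018). So $\mathbb E\|XA\|_*\ge(\sqrt n-\sqrt q)\operatorname{tr}A$. It follows that
$$-\langle W_n,A\rangle\le2\sqrt n\big(\sqrt n\operatorname{tr}A-\|XA\|_*\big)\le2\sqrt n\big(\sqrt q\operatorname{tr}A+|\Psi(A)|\big)\le C\sqrt\eta\,nr^2.\tag{15}$$

Adding (13)–(15) gives
$$-\langle W_n,\Delta\rangle\le C\big(\sqrt\eta+c_1/\sqrt\eta\big)\,nr^2\qquad\text{for all }\Delta\in\mathcal U.$$
Choose $\eta$ small, then $c_1$ small, and then $C_0$ large. This proves (3). □

## 2 Sparsity constraint

### Parameter Space

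An edge of $\Omega$ is a nonzero entry above the diagonal. For $1\le s\le\binom p2$, let $\mathcal M_s$ consist of all positive definite matrices with at most $s$ edges, in any positions. Put
$$L=\log(ep^2/s),\qquad d=p+sL .$$

### Estimation rate

**Theorem 2** (Unknown graph).

*(a) Suppose $\Omega^*\in\mathcal M_s$ has condition number at most $\chi$, and*
$$n\ge C\chi\big(\sqrt p+\sqrt s\,L\big).$$
*With probability at least $1-Ce^{-c\min\{n,d\}}$, the MLE over $\mathcal M_s$ exists, and every MLE satisfies*
$$\mathrm{Loss}(\hat\Omega)\le C\chi^2d/n.$$

*(b) Suppose $p\ge C$ and $n\ge\sqrt s\,L$. For every positive definite estimator, there is an $\Omega^*\in\mathcal M_s$ with eigenvalues in $[1/2,3/2]$ under which the loss is at least $cd/n$ with probability at least $1/2$.*

*(c) If $\binom{n+1}2\le s$, then $\mathcal Q$ is unbounded below on $\mathcal M_s$ for every sample.*

**Remark 4.** For $s\ge p$ and bounded $\chi$, the MLE is rate optimal from a sample size within a factor $O(L)$ of the one it needs to exist.

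The proof of the corresponding rate for the $\ell_1$-penalized estimator in Rothman et al. (2008) uses $(p+s)\log p=o(n)$. Ravikumar et al. (2011) and Loh and Wainwright (2017) need $n\gtrsim(\text{maximum degree})^2\log p$, together with incoherence and a spectral side constraint, respectively. Their results concern computable estimators and stronger norms, and they need fewer observations when degrees are small.

Theorem 2 allows hubs of any degree, and its estimator does not use $\chi$. We make no computational claim.

The proof uses the following bound, stated for $K$ blocks so that it also serves Section 3.

**Lemma 3** (Complexity of sparse sets). *Suppose all members of $\mathcal M$ are block diagonal with $K$ blocks in $\mathcal M_s$, and each block of $\Omega^*$ has condition number at most $\chi$. Then, for all $j$ and $r$,*
$$\kappa_j(r)^2\le C\chi^2K\big(p+sL+sL^2/j\big).$$

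*Proof.* The $k$-th block of $H\in T-T$ is $H_k=\Sigma_k^{1/2}M_k\Sigma_k^{1/2}$, where $M_k$ has at most $3s$ edges and $\|M_k\|_F\le\|\Sigma_k^{-1}\|\,\|H_k\|_F$. Let $Y_k$ be the $k$-th diagonal block of $\Sigma^{1/2}W_j\Sigma^{1/2}$, divided by $\sqrt j\,\|\Sigma_k\|$. By Cauchy–Schwarz,
$$\frac{\|W_j\|_{(r)}^2}j\le\chi^2\sum_k\big(\|\operatorname{diag}Y_k\|_F^2+2V_k\big),$$
where $V_k$ is the largest sum of squares of at most $3s$ entries of $Y_k$ above the diagonal.

By Bernstein's inequality, each entry $y$ of $Y_k$ has $\mathbb Ey^4\le C$ and $\mathbb P(|y|>\tau)\le2e^{-2L}$, where $\tau=C(\sqrt L+L/\sqrt j)$. Thus $\mathbb E\,y^2\mathbf 1\{|y|>\tau\}\le Ce^{-L}$, and
$$\mathbb EV_k\le3s\tau^2+Cp^2e^{-L}\le Cs(L+L^2/j).$$
The diagonal contributes at most $Cp$. The resulting bound decreases in $j$, so it also bounds the supremum that defines $\kappa_j$. □

*Proof of Theorem 2.*

**Step I: Upper bound**

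Apply Lemma 3 with $K=1$. It gives $\kappa_1\le C\chi(\sqrt p+\sqrt sL)$ and, since $n\ge L$, also $\kappa_n^2\le C\chi^2d$. The set $\mathcal M_s$ is closed in the positive definite cone. Theorem 1 with $r^2=C\chi^2d/n$ proves (a).

**Step II: Lower bound**

Let $\Omega_1,\Omega_2$ have eigenvalues in $[1/2,3/2]$, with inverses $\Sigma_1,\Sigma_2$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\|\Omega_1-\Omega_2\|_F^2$. The losses of any one matrix under these two truths sum to at least
$$2\log\det\frac{\Sigma_1+\Sigma_2}2-\log\det\Sigma_1-\log\det\Sigma_2\ \ge\ c\|\Omega_1-\Omega_2\|_F^2 .$$
By Fano's inequality, a lower bound of order $h/n$, for $h\ge C$, follows from $e^{ch}$ admissible matrices whose pairwise squared distances are all of order $c'h/n$. Here $c'$ is a sufficiently small absolute constant.

For $h=p$, use $I+\sqrt{c'/n}\,\operatorname{diag}(\sigma)$, with $\sigma$ in a Varshamov–Gilbert subset of $\{\pm1\}^p$. This proves (b) for bounded $s$, so assume $s\ge C$ and take $h=sL$.

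Let $E$ be symmetric with zero diagonal. Its entries above the diagonal are independent, equal to each of $\pm1$ with probability $\pi=s/\big(8\binom p2\big)\le1/8$, and zero otherwise. For a matrix with independent centered entries, Latała (2005) bounds the expected norm by a constant times the sum of two terms: the square root of the largest row or column variance sum, and the fourth root of the sum of fourth moments. Hence
$$\mathbb E\|E\|\le C\big(\sqrt{s/p}+s^{1/4}\big)\le Cs^{1/4}.$$
Call $E$ good if it has between $s/8$ and $s$ edges and $\|E\|\le Cs^{1/4}$. This event has probability at least $1/2$.

Fix a good $E_0$ with $s_0$ edges. If $E$ differs from $E_0$ in at most $s/80$ positions above the diagonal, then it matches at least $0.9s_0$ of the edges of $E_0$. This has probability at most
$$2^{s_0}\pi^{0.9s_0}\le\pi^{s_0/2}\le e^{-csL}.$$
So there are at least $\frac12e^{csL}$ good matrices that pairwise differ in more than $s/80$ positions. The matrices $I+\sqrt{c'L/n}\,E$ are admissible because $n\ge\sqrt sL$. This proves (b).

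**Step III: Nonexistence**

If $\binom{n+1}2\le s$, then $n+1\le p$. Choose $v\ne0$ supported on $n+1$ coordinates and orthogonal to all observations. Then $I+tvv^T\in\mathcal M_s$, and $\mathcal Q(I+tvv^T)\to-\infty$ as $t\to\infty$. □

## 3 Clustering constraint

### Model

In the model of Hu (2021), each of $K$ independent categories supplies $n$ centered Gaussian observations in $\mathbb R^p$. Category $k$ has precision matrix
$$\Omega_k=\Theta_0+u_k\Theta_{z(k)},$$
where $z:[K]\to[R]$ assigns groups and $u_k$ is a degree parameter. Write $S_k$ for its sample covariance matrix.

### Parameter Space

Let $\mathcal P_s$ consist of all $(u,z,\Theta)$ with the following properties.

1. All $\Theta_a$ are positive definite, and every $\Omega_k$ lies in $\mathcal M_s$.
2. All $R$ groups are nonempty, and $|u_k|>m>0$ for every $k$.
3. Within each group, $\sum u_k=0$ and $\sum u_k^2=1$.

For $s=\binom p2$ there is no sparsity restriction.

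The true parameter $(u^*,z^*,\Theta^*)$ lies in $\mathcal P_s$. For the truth only, we assume that the eigenvalues of $\Theta_1^*,\dots,\Theta_R^*$ and of all $\Omega_k^*$ lie in $[\tau_1,\tau_2]$ with $\tau_1>0$, and that
$$\langle\Theta_a^*,\Theta_{a'}^*\rangle\le\delta\,\|\Theta_a^*\|_F\|\Theta_{a'}^*\|_F\qquad(a\ne a'\in[R])$$
for some $\delta\in(0,1)$. The eigenvalue bound on $\Omega_k^*$ is additional to the assumptions of Hu (2021). Put
$$\chi=\tau_2/\tau_1,\qquad\gamma=\frac{m(1-\delta^2)}{4\chi^3}.$$

### Estimator

The MLE minimizes $\mathcal Q=\sum_k\{\langle S_k,\Omega_k\rangle-\log\det\Omega_k\}$ over $\mathcal P_s$, or over any subset that contains the truth. Since $\mathcal P_s$ is not closed, we state the result for every feasible point whose objective is at most that of the truth.

### Exact Clustering rate

**Theorem 3** (Exact clustering). *Under the assumptions above, suppose that*
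$$n\ge C\chi\sqrt K\big(\sqrt p+\sqrt s\,L\big)\qquad\text{and}\qquad n\gamma^2p\ge C\chi^2K(p+sL).$$
*Then, with probability at least*
$$1-C\exp\big(-cn\min\{1,\gamma^2p\}\big),$$
*every point of $\mathcal P_s$ whose objective is at most that of the truth has $z=z^*$, up to a permutation of the labels.*

**Remark 5.** Fix $K,m,\chi,\delta$. Since $s/p\le\sqrt s$, both conditions reduce to $n\gtrsim\sqrt p+\sqrt s\,L$. Without sparsity this is $n\gtrsim p$, whereas the bound stated by Hu (2021) is informative only for $n\gtrsim p^2$. With $s\asymp p$ unknown edges it is $n\gtrsim\sqrt p\log p$, so the pooled sample may be far smaller than the dimension.

The order $\sqrt s$ is necessary for this estimator. If $\binom{Kn+1}2\le s$, choose $v\ne0$ supported on $Kn+1$ coordinates and orthogonal to all observations. Set $\Theta_0=2I+tvv^T$ and $\Theta_1=\dots=\Theta_R=I$. Then $\mathcal Q\to-\infty$ for every feasible $(u,z)$, so the likelihood cannot distinguish between labelings. We do not claim that other clustering methods need this many observations.

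*Proof.*

**Step I: Separation**

Take a point of $\mathcal P_s$ whose partition differs from the true one, and let $D$ be its total Stein loss. Both partitions have $R$ nonempty parts. So there are $k,k'$ with $z(k)=z(k')$ and $a=z^*(k)\ne z^*(k')=a'$. Order them so that $|u_k|\le|u_{k'}|$.

Put $\epsilon=\max_i\|\Omega_i-\Omega_i^*\|_*$. The centering constraints give $\Theta_0-\Theta_0^*=K^{-1}\sum_i(\Omega_i-\Omega_i^*)$. Hence, for every $i$,
$$\|u_i\Theta_{z(i)}-u_i^*\Theta^*_{z^*(i)}\|_*\le2\epsilon .$$
Eliminating the common matrix $\Theta_{z(k)}$ yields
$$\Big\|u_k^*\Theta_a^*-\frac{u_k}{u_{k'}}u_{k'}^*\Theta_{a'}^*\Big\|_*\le4\epsilon .$$

Let $N=\Theta_a^*-\beta\Theta_{a'}^*$ be the component of $\Theta_a^*$ orthogonal to $\Theta_{a'}^*$. Then $0\le\beta\le\chi$, so $\|N\|\le\chi\tau_2$. Also $\langle\Theta_a^*,N\rangle\ge(1-\delta^2)\tau_1^2p$. Pairing the last display with $N$ gives
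$$m(1-\delta^2)\tau_1^2p\le4\epsilon\chi\tau_2,\qquad\text{that is,}\qquad\epsilon\ge\tau_2\gamma p .$$
On the other hand, (5) applied to each block gives $\epsilon\le\tau_2(2\sqrt{pD}+4D)$. Since $\gamma\le1$, we conclude that
$$D\ge\gamma^2p/16.\tag{16}$$

**Step II: Combine**

Stack the categories, and let $\mathcal M$ be the set of block diagonal matrices generated by $\mathcal P_s$. Take $r^2=\gamma^2p/32$. By Lemma 3, the two assumptions imply (ii) and (i) of Theorem 1.

With the stated probability, every feasible point whose objective is at most that of the truth therefore has $D\le\gamma^2p/32$. By (16), its partition is the true one. □

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20(72).

Bernstein, D. I., Gortler, S. J., and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.

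Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 20:263–270.

Davis, C. (1957). All convex invariant functions of Hermitian matrices. *Archiv der Mathematik*, 8:276–278.

Hu, J. (2021). Exact clustering. Note dated July 5, 2021.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67:1877–1904.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, pages 277–299. Springer.

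Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62(3).

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15:326–391.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200:125–135.

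Soloff, J. A., Guntuboyina, A., and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics*, 40:2877–2909.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
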